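# Sharp bounds for the dual tolerance in directional openness criteria for set optimization with variable domination structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea, Günther, Strugariu and Tammer derive necessary conditions for approximately nondominated solutions from a coderivative criterion for the directional openness of a sum of set-valued maps in finite dimensions. The criterion must be checked for all multipliers $y^*$ in a hyperplane and all their perturbations $z^*$ up to a fixed size. We determine how far this tolerance can be lowered, replacing it by a positive, continuous, nonincreasing function $\tau(\|y^*\|)$.

For closed-graph maps we give an explicit bound for the distance by which a target can be missed. The bound is attained for every convex $\tau\le1$. For a closed-graph, inner semicontinuous domination structure with reference cone $C$ and direction $k\in C$, we prove a dichotomy. If every supporting hyperplane of $C$ through $k$ meets $C$ only in the ray of $k$, then every tolerance suffices. Otherwise no tolerance tending to zero suffices.

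For the Pareto cone in $\mathbb R^m$, $m\ge3$, a coordinate direction, and objective maps on $\mathbb R^n$ with closed semialgebraic graphs of degree $d\ge2$, the critical exponent of decay has order $d^{-(n+m-2)}$ for fixed $n,m$. For the semidefinite cone of order $m\ge3$, a singular direction $k$ and polyhedral convex objective maps, it equals $1/(2^{m-\max\{2,\operatorname{rank}k\}}-1)$.

**Mathematics subject classifications:** 49J53, 90C29, 90C22, 14P10

## 1 Introduction

In optimization with a variable domination structure (vds), the cone that compares outcomes changes from point to point; see [9], [15]. A standard route to necessary conditions starts from the fact that the sum of the objective mapping and the domination mapping cannot be open at a solution. Every coderivative criterion for the openness of a sum then yields a multiplier rule. Criteria of this type appear in [6], [8], and openness along prescribed directions is studied in [7].

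Durea, Günther, Strugariu and Tammer [5] follow this route for approximate solutions. Their central tool, [5, Theorem 4.5], gives the openness of $F_1+\dots+F_p$ in one direction $u$. Its main hypothesis is that $\|x_1^*+\dots+x_p^*\|\ge c$ whenever $x_1^*$ is a coderivative element of $F_1$ at a multiplier $y^*$ with $\langle y^*,u\rangle=1$, and $x_i^*$, for $i\ge2$, is one of $F_i$ at $y^*-z_i^*$ with $\|z_i^*\|<2c$. We call the bound on $z_i^*$ the *tolerance*. A smaller tolerance means a weaker hypothesis and a more precise multiplier rule.

If the multipliers ranged over a compact set, a passage to the limit would remove the $z_i^*$ for Lipschitzian data. Here they range over a hyperplane. The aim of this paper is to decide whether the $z_i^*$ can be deleted, or at least required to be small when $y^*$ is large.

The first part concerns general data.

- With a tolerance $\tau(\|y^*\|)$, assumed within a radius $r$, the target at a small distance $t$ is reached up to the error $\sup_{s\ge1}(t-r\tau(s))_+/s$ (Theorem 3.2). This is exact for every convex $\tau\le1$ (Theorem 3.3).
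- For problems with vds, the answer depends only on the faces of the reference cone that contain the direction. Either every tolerance gives openness, or only those bounded away from zero do (Theorem 4.1). The same geometric condition decides whether $z^*$ can be deleted for data with the Aubin property (Corollary 4.2).

The second part concerns algebraic data and constant cones, for which some tolerances $s^{-\theta}$ do suffice.

- For semialgebraic objective mappings, the Pareto cone and a coordinate direction, we find the critical $\theta$ up to a factor depending only on the dimensions (Theorem 5.2).
- For polyhedral convex objective mappings and the semidefinite cone, we find it exactly (Theorem 5.4).

We know of no earlier study of variable tolerances, but several of the tools are classical. Lemma 3.1 is a variant of the mean value inequality of Clarke and Ledyaev [4]. The example in Theorem 3.3 rests on the familiar fact that the sum of a closed cone and a line need not be closed [13]. Chains of equations $\xi_{j+1}=\xi_j^d$ are the usual extremal examples for Łojasiewicz inequalities [11], and the deformation in Lemma 5.1 comes from the critical point method [2]. General effective Łojasiewicz inequalities such as [1] give a larger power of $d$ than Theorem 5.2, whose proof uses the criterion itself to lower the dimension. Section 5.2 adapts the error bound argument and the example of Sturm [14].

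Section 2 introduces the tolerances. Sections 3 and 4 contain the first part, Section 5 contains the second, and Section 6 gives conclusions.

Throughout, $X$ and $Y$ are finite dimensional normed spaces. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$, and $S_Y$ is the unit sphere of $Y$. The positive dual cone of a set $A$ is $A^+$, and $\alpha_+:=\max\{\alpha,0\}$.

## 2 Directional openness and tolerances

We write $\widehat N$ and $N$ for the Fréchet and limiting normal cones, and $\widehat D^*$ and $D^*$ for the corresponding coderivatives [12]. Thus $x^*\in\widehat D^*F(x,y)(y^*)$ means that $(x^*,-y^*)\in\widehat N(\operatorname{Gr}F,(x,y))$.

Let $p\ge2$, let $F_1,\dots,F_p:X\rightrightarrows Y$ have closed graphs, and let $\overline y_i\in F_i(\overline x)$ and $u\in S_Y$. Put $H:=F_1+\dots+F_p$ and $\overline y:=\overline y_1+\dots+\overline y_p$. After a translation, **we always assume that $\overline x=0$ and $\overline y_i=0$.**

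As in [5], $H$ is *directionally open with modulus $a>0$* if
$$B(0,a\rho)\cap(-\operatorname{cone}\{u\})\subseteq H(B(0,\rho))$$
for all small $\rho>0$. A sufficient condition is
$$-tu\in H(\overline B(0,t/a))\quad\text{for all small }t>0.\tag{2.1}$$

A *dual system* consists of points $(x_i,y_i)\in\operatorname{Gr}F_i$ and functionals such that
$$\langle y^*,u\rangle=1,\qquad x_1^*\in\widehat D^*F_1(x_1,y_1)(y^*),\qquad x_i^*\in\widehat D^*F_i(x_i,y_i)(y^*-z_i^*)\quad(i\ge2).$$
We then write $x^*:=x_1^*+\dots+x_p^*$. Note that $\|y^*\|\ge1$.

**Definition 2.1 (injectivity with a tolerance).** A *tolerance* is a continuous nonincreasing function $\tau:[1,\infty)\to(0,\infty)$. For $c,r>0$, the *Injectivity Condition* $I(c,\tau,r)$ says that $\|x^*\|\ge c$ for every dual system with
$$\|x_i\|<r\ \ (i\ge1),\qquad\|y_1\|<pr,\qquad\|y_i\|<r\ \text{ and }\ \|z_i^*\|<\tau(\|y^*\|)\ \ (i\ge2).$$

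**Definition 2.2 (admissible tolerance).** A tolerance $\tau$ is *admissible* for a class of data if, for every member of the class and all $c,\kappa,r>0$, the condition $I(c,\kappa\tau,r)$ implies that $H$ is directionally open with every modulus $a\in(0,c)$.

The condition becomes weaker when $\tau$ or $r$ decreases. The hypothesis of [5, Theorem 4.5] implies $I(c,2c,r/p)$. The larger ball for $y_1$ only serves to simplify the constants.

A *vds* is a mapping $K:X\rightrightarrows Y$ whose values are proper, closed, convex and pointed cones. Restricting a Fréchet normal of $\operatorname{Gr}K$ to $\{x\}\times K(x)$ shows that
$$\widehat D^*K(x,y)(y^*)\ne\emptyset\quad\Longrightarrow\quad y^*\in K(x)^+\ \text{ and }\ \langle y^*,y\rangle=0.\tag{2.2}$$

For the problem of minimizing $F:X\rightrightarrows Y$ over a closed set $\Omega\ni0$, we take $F_1=K$, $F_2=F$, $F_3=\Delta_\Omega$ and $u=k\in K(0)\cap S_Y$, as in [5, Theorem 4.8]. Here $\Delta_\Omega$ equals $\{0\}$ on $\Omega$ and is empty elsewhere. The origin is an *$(\varepsilon,\delta,k)$-nondominated solution* if $(F(x)+\delta k)\cap(-K(x))\subseteq\{0\}$ for all $x\in B(0,\varepsilon)\cap\Omega$.

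**Remark 2.3.** Suppose that $K\equiv C$ and $\Omega=X$. Then $I(c,\tau,r)$ says that $\|x^*\|\ge c$ whenever
$$x^*\in\widehat D^*F(x,y)(y^*-z^*),\quad\|x\|,\|y\|<r,\quad y^*\in C^+,\quad\langle y^*,k\rangle=1,\quad\|z^*\|<\tau(\|y^*\|).\tag{2.3}$$
The transversality conditions of [5, Theorem 4.8] hold trivially in this case, and they imply the alliedness assumed in [5, Theorem 4.5]. All our counterexamples are of this form.

## 3 A sharp estimate for sums of set-valued mappings

We first turn the unsolvability of an inclusion into a dual system.

**Lemma 3.1.** *Let $t,\rho>0$, $\sigma\ge0$ and $0\le r_0<r_1$. Suppose that there are no $x$ and $y_i\in F_i(x)$ with*
$$\|x\|\le\rho,\qquad\|y_i\|\le r_1\ \ (i\ge2),\qquad\|y_1+\dots+y_p+tu\|\le\sigma.\tag{3.1}$$
*Then for every $\gamma>0$ there is a dual system such that:*

*(i) $\|x_i\|<\rho+\gamma$ for all $i$, $\|y_i\|<r_1+\gamma$ for $i\ge2$, and $\|\sum_iy_i\|<t+\sigma+\gamma$;*

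*(ii) $\rho\|x^*\|+(r_1-r_0)\sum_{i\ge2}\|z_i^*\|+\sigma\|y^*\|<t$;*

*(iii) $z_i^*=0$ for each $i\ge2$ with $\|y_i\|\le r_0-\gamma$.*

**Proof.** Let $T$ be the compact convex set of all $(\lambda,\xi,\eta_1,\dots,\eta_p)\in[0,1]\times X\times Y^p$ with
$$\|\xi\|\le\lambda\rho,\qquad\|\eta_i\|\le r_0+\lambda(r_1-r_0)\ \ (i\ge2),\qquad\Big\|\sum_i\eta_i+\lambda tu\Big\|\le\lambda\sigma.$$
Fix a Euclidean norm $|\cdot|$ on $X\times Y$ and use it to identify this space with its dual. For $\nu\in\mathbb N$, minimize
$$-\lambda+\frac\nu2\sum_i|(\xi,\eta_i)-(x_i,y_i)|^2$$
over $(\lambda,\xi,\eta)\in T$ and $(x_i,y_i)\in\operatorname{Gr}F_i$. A minimizer exists. The origin is feasible, so each squared distance is at most $2/\nu$ at the minimizer.

Hence (i) holds for large $\nu$. Also $\lambda<1$ for large $\nu$, since otherwise a cluster point would solve (3.1). Fix a large $\nu$.

The point $(x_i,y_i)$ is a nearest point of $\operatorname{Gr}F_i$ to $(\xi,\eta_i)$. Therefore
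$$(x_i^*,-y_i^*):=\nu\big((\xi,\eta_i)-(x_i,y_i)\big)\in\widehat N(\operatorname{Gr}F_i,(x_i,y_i)).$$
Put $y^*:=y_1^*$ and $z_i^*:=y^*-y_i^*$. Every feasible direction $(\dot\lambda,\dot\xi,\dot\eta)$ of $T$ at the minimizer satisfies
$$-\dot\lambda+\langle x^*,\dot\xi\rangle-\Big\langle y^*,\sum_i\dot\eta_i\Big\rangle+\sum_{i\ge2}\langle z_i^*,\dot\eta_i\rangle\ge0.\tag{3.2}$$
Since $\lambda<1$, the triangle inequality shows that all directions with
$$\dot\lambda=1,\qquad\|\dot\xi\|\le\rho,\qquad\|\dot\eta_i\|\le r_1-r_0\ \ (i\ge2),\qquad\Big\|\sum_i\dot\eta_i+tu\Big\|\le\sigma$$
are feasible. Minimizing the left side of (3.2) over them gives
$$1+\rho\|x^*\|+(r_1-r_0)\sum_{i\ge2}\|z_i^*\|+\sigma\|y^*\|\le t\langle y^*,u\rangle.$$
We divide all functionals by $\langle y^*,u\rangle>0$ and obtain (ii).

Finally, if $\|y_i\|\le r_0-\gamma$, then $\|\eta_i\|<r_0$. We may then vary $\eta_i$ freely while keeping $\eta_1+\eta_i$ fixed, and (3.2) gives $z_i^*=0$. $\square$

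For a tolerance $\tau$ and $r>0$, define
$$E(t):=\sup_{s\ge1}\frac{(t-r\tau(s))_+}{s}.$$
Clearly $E(t)\le t$. Since $\tau$ is nonincreasing,
$$E(t)\le t/s\quad\text{whenever }0<t\le r\tau(s).\tag{3.3}$$
In particular, $E(t)=o(t)$ as $t\downarrow0$.

**Theorem 3.2.** *Suppose that $I(c,\tau,r)$ holds, and let $0<t<r\min\{c,1/2\}$. Then there are $x$ and $y_i\in F_i(x)$ with*
$$\|x\|\le t/c,\qquad\|y_i\|\le r\ \ (i\ge2),\qquad\|y_1+\dots+y_p+tu\|\le E(t).$$
*If $\inf\tau>0$, then $H$ is directionally open with modulus $c$.*

**Proof.** Choose $\rho\in(t/c,r)$ and $\sigma\in(E(t),r/2)$. Then choose $r_1\in(0,r)$ with $(r-r_1)\tau(1)\le\sigma-E(t)$.

Suppose that (3.1) has no solution, and apply Lemma 3.1 with $r_0=0$ and a small $\gamma$. By (i), the points of the resulting dual system lie in the balls of Definition 2.1. Put $s:=\|y^*\|\ge1$. By (ii), $\|x^*\|<t/\rho<c$ and
$$r_1\|z_i^*\|<t-\sigma s\le\big(t-E(t)s\big)-\big(\sigma-E(t)\big)\le r\tau(s)-(r-r_1)\tau(s)=r_1\tau(s).$$
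This contradicts $I(c,\tau,r)$.

So (3.1) is solvable. Letting $\rho\downarrow t/c$ and $\sigma\downarrow E(t)$ proves the first assertion, by compactness. The second follows from (2.1), because $E(t)=0$ for $t\le r\inf\tau$. $\square$

Thus the number $2c$ in [5, Theorem 4.5] may be replaced by any positive constant, and alliedness is not needed. For a decaying tolerance, the error term is unavoidable.

**Theorem 3.3.** *Let $\tau\le1$ be a convex tolerance and let $r>0$. Give $Y=\mathbb R^3$ the $\ell^1$ norm and put $u=e_1$. There is a closed convex pointed cone $C\supseteq\mathbb R^3_+$ such that $F_1\equiv C$ and $F_2\equiv[-r,r]e_3$ satisfy $I(c,\tau,r)$ for every $c>0$, and*
$$\operatorname{dist}(-tu,H(X))=E(t)\quad\text{for all }t\in(0,r/2).$$

**Proof.** The set $W:=\{(1,s,\zeta)\mid s\ge1,\ \zeta\ge\tau(s)\}$ is closed and convex, and it spans $Y^*$. So $C:=W^+$ is a closed convex pointed cone containing $\mathbb R^3_+$. By the bipolar theorem, $W=\{y^*\in C^+\mid\langle y^*,e_1\rangle=1\}$.

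In a dual system with $\|y_2\|<r$, we have $y^*=(1,s,\zeta)\in W$ and $\langle y^*-z_2^*,e_3\rangle=0$. Hence
$$\|z_2^*\|\ge\zeta\ge\tau(s)\ge\tau(\|y^*\|).$$
No dual system meets the restrictions of Definition 2.1, so $I(c,\tau,r)$ holds for every $c$. Theorem 3.2 gives the upper bound for the distance.

Conversely, $y^*=(1,s,\tau(s))$ has norm $s$. Every $y\in C+[-r,r]e_3$ therefore satisfies
$$s\|y+tu\|\ge\langle y^*,y+tu\rangle\ge t-r\tau(s).$$
Dividing by $s$ and taking the supremum gives the lower bound. $\square$

For example, $\tau(s)=s^{-\theta}$ with $\theta>0$ gives the optimal error
$$E(t)=\theta\,r^{-1/\theta}\Big(\frac t{1+\theta}\Big)^{1+1/\theta}\qquad(0<t<r/2).$$

## 4 Tolerances for problems with vds

The cone in Theorem 3.3 depends on $\tau$. We now fix a closed convex pointed cone $C\subseteq Y$ and a direction $k\in C\cap S_Y$.

Let $\mathcal V(C,k)$ be the class of all problems $(F,K,\Omega)$, on any finite dimensional $X$, such that:

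- $\operatorname{Gr}F$, $\operatorname{Gr}K$ and $\Omega$ are closed, $0\in F(0)$ and $0\in\Omega$;
- $K$ is a vds, $K(0)=C$, and $K$ is inner semicontinuous at $0$.

Inner semicontinuity means that $\operatorname{dist}(y,K(x))\to0$ as $x\to0$, for every $y\in C$. It follows from the assumption $D^*K(0,0)(0)=\{0\}$ of [5], which gives the Aubin property of $K$ around $(0,0)$.

The decisive property is the following.

**(Ray Condition)** If $e^*\in C^+\setminus\{0\}$ and $\langle e^*,k\rangle=0$, then $C\cap\ker e^*=\operatorname{cone}\{k\}$.

It holds if $k\in\operatorname{int}C$, if $\dim Y\le2$, or if $C$ is a Lorentz cone. It fails for every boundary direction of $\mathbb R^m_+$ and of the semidefinite cone of order $m$, when $m\ge3$. It also fails for every cone with empty interior other than a ray.

**Theorem 4.1.** *(i) If the Ray Condition holds, then every tolerance is admissible for $\mathcal V(C,k)$.*

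*(ii) If it fails, then $\tau$ is admissible for $\mathcal V(C,k)$ if and only if $\inf\tau>0$. When $\inf\tau=0$, there is a counterexample with $X=\Omega=\mathbb R$, $K\equiv C$ and a locally Lipschitz $F$ whose values are segments. In this example, $-tk\notin H(X)$ for every $t>0$.*

**Proof.** (i) Suppose that $I(c,\tau,r)$ holds and that $H$ is not directionally open with some modulus $a<c$. By (2.1), there are $t_\nu\downarrow0$ with
$$-t_\nu k\notin H(\overline B(0,t_\nu/a)).\tag{4.1}$$
Apply Lemma 3.1 with $t=\gamma=t_\nu$, $\rho=t_\nu/a$, $\sigma=0$, $r_0=r/4$ and $r_1=r/2$. The resulting dual systems satisfy
$$x_{i\nu}\to0,\qquad y_{3\nu}=0,\qquad y_{1\nu}+y_{2\nu}\to0,\qquad\|x_\nu^*\|<a,\qquad z_{2\nu}^*\to0.$$

For large $\nu$, their points lie in the balls of Definition 2.1 and $z_{3\nu}^*=0$. The Injectivity Condition thus forces $\|z_{2\nu}^*\|\ge\tau(\|y_\nu^*\|)$. It follows that $\|y_\nu^*\|\to\infty$ and $z_{2\nu}^*\ne0$. By Lemma 3.1(iii), $\|y_{2\nu}\|>r/4-t_\nu$.

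Along a subsequence, $y_{1\nu}\to b\ne0$ and $y_\nu^*/\|y_\nu^*\|\to e^*\ne0$. Closedness of the graphs gives $b\in C$ and $-b\in F(0)$. The normalization of $y_\nu^*$ gives $\langle e^*,k\rangle=0$. From (2.2) and inner semicontinuity we get $e^*\in C^+$ and $\langle e^*,b\rangle=0$.

By the Ray Condition, $b=\lambda k$ with $\lambda>0$. For large $\nu$,
$$-t_\nu k=-b+(\lambda-t_\nu)k\in F(0)+C=H(0),$$
contrary to (4.1).

(ii) If $\inf\tau>0$, Theorem 3.2 applies. Suppose that $\tau(s)\to0$, and let $e^*$ violate the Ray Condition.

Take an element of $C\cap\ker e^*$ outside $\operatorname{cone}\{k\}$, and subtract the largest multiple of $k$ that leaves it in $C$. This multiple exists because $C$ is closed and pointed. After normalization we obtain
$$b\in C\cap\ker e^*\cap S_Y,\qquad b-tk\notin C\ \text{ for all }t>0.$$
Choose $e\in S_Y$ with $\langle e^*,e\rangle>0$.

Choose also $\phi\in C^\infty(\mathbb R)$ with $\phi=0$ on $(-\infty,0]$, $\phi'>0$ on $(0,\infty)$, and
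$$\phi'(x)\le\frac1{16s}\quad\text{whenever }x\le\tau(s).\tag{4.2}$$
This is possible because $\{s\mid\tau(s)\ge x\}$ is bounded for each $x>0$. Indeed, one can take for $\phi'$ a sum of smooth step functions starting at the points $1/j$, with sufficiently small positive coefficients. Define
$$F(x):=\{\phi(x)e-xk-w(b+xk)\mid|w|\le1\}.$$

Suppose that $-tk\in F(x)+C$ with $t>0$. Applying $e^*$ gives $\phi(x)=0$, so $x\le0$. Then $wb-t'k\in C$ with $t':=t-(1+w)x>0$. If $w>0$, this contradicts the choice of $b$. If $w\le0$, it gives $-k\in C$, which is also impossible. Hence $-tk\notin H(X)$.

It remains to check the Injectivity Condition. Choose $\kappa\le1/2$ with $\kappa\tau(1)\le1/2$. Choose $r\le1$ so small that $|w|\le1/2$ at all points of $\operatorname{Gr}F$ with $|x|,\|y\|<r$. Near these points the graph is a smooth surface with parameters $(x,w)$.

Let (2.3) hold with the tolerance $\kappa\tau$, and put $s:=\|y^*\|$ and $v^*:=y^*-z^*$. Differentiating in $w$ and in $x$ gives
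$$\langle v^*,b+xk\rangle=0,\qquad x^*=\phi'(x)\langle v^*,e\rangle-(1+w)\langle v^*,k\rangle.$$
The first equation yields
$$x\le\langle y^*,b\rangle+x=\langle z^*,b+xk\rangle\le2\kappa\tau(s)\le\tau(s).$$
We have $\|v^*\|\le2s$ and $\langle v^*,k\rangle\ge1/2$. So the second equation and (4.2) give $x^*\le\frac18-\frac14$. Thus $I(1/8,\kappa\tau,r)$ holds. $\square$

We can now decide when $z^*$ may be deleted. Call a problem in $\mathcal V(C,k)$ an *Aubin problem* if $F$ and $K$ have the Aubin property around $(0,0)$, as in [5, Theorem 4.10]. Let $M(r)$ be the union of the sets
$$D^*K(x_1,y_1)(y^*)+D^*F(x_2,y_2)(y^*)+N(\Omega,x_3)$$
over all $y^*$ with $\langle y^*,k\rangle=1$ and all $(x_1,y_1)\in\operatorname{Gr}K$, $(x_2,y_2)\in\operatorname{Gr}F$, $x_3\in\Omega$ with $\|x_i\|,\|y_i\|<r$.

**Corollary 4.2.** *The following assertions are equivalent.*

*(i) The Ray Condition holds.*

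*(ii) For every Aubin problem and all $c,r>0$, the inequality $\operatorname{dist}(0,M(r))\ge c$ implies that $H$ is directionally open with every modulus $a\in(0,c)$.*

*(iii) Consider any Aubin problem and $\varepsilon>0$ such that $k\in K(x)$ on $B(0,\varepsilon)$ and the origin is $(\varepsilon,\delta,k)$-nondominated for all $\delta>0$. Then $0\in\operatorname{cl}M(r)$ for every $r>0$.*

**Proof.** (i)$\Rightarrow$(ii). Fix $a<c'<c$. By the Aubin property [12, Theorem 1.43], there are $\ell>0$ and $r'\in(0,r/3)$ with the following property. Every dual system whose points lie in the balls of Definition 2.1 for the radius $r'$ satisfies $\|x_1^*\|\le\ell\|y^*\|$ and $\|x_2^*\|\le\ell\|y^*-z_2^*\|$.

For each $j\in\mathbb N$ there is $\tau_j>0$ such that none of these systems has $\|y^*\|\le j+1$, $\|z_2^*\|<\tau_j$ and $\|x^*\|<c'$. Otherwise we would have a sequence of them with $z_2^*\to0$ and with $y^*,x_1^*,x_2^*,x_3^*$ bounded. A cluster point would give an element of $M(r)$ of norm at most $c'$.

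Choose a tolerance $\tau$ with $\tau\le\tau_j$ on each $[j,j+1]$. Then $I(c',\tau,r')$ holds, and Theorem 4.1(i) applies.

(ii)$\Rightarrow$(iii). Suppose that $y+tk\in-K(x)$ for some $t>0$, $x\in B(0,\varepsilon)\cap\Omega$ and $y\in F(x)$. Then $y+\frac t2k\in-K(x)\setminus\{0\}$, which is excluded. So $H$ is not directionally open with any modulus, and (ii) gives $\operatorname{dist}(0,M(r))=0$.

(iii)$\Rightarrow$(i). If (i) fails, take an example from Theorem 4.1(ii). Its origin is $(\varepsilon,\delta,k)$-nondominated for all $\varepsilon,\delta>0$. Its Fréchet and limiting coderivatives agree near the origin, so $\operatorname{dist}(0,M(r))\ge1/8$ for small $r$. $\square$

## 5 Decay exponents for algebraic data

The function $\phi$ in Theorem 4.1 is infinitely flat at zero. We now consider two classes in which flatness is limited.

In this section $K\equiv C$, $\Omega=X$, and the norms are Euclidean. The letter $\beta$ denotes positive constants that depend on the data and may change between occurrences.

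### 5.1 Semialgebraic objective mappings and polyhedral cones

We say that a set has *degree at most $d$* if it is a Boolean combination of sign conditions on finitely many polynomials of degree at most $d$. For $S\subseteq\mathbb R^q\times\mathbb R^2$, we call $(t,\sigma)$ a *lowest pair* if
$$\sigma=\min\{\sigma'\mid(z,t,\sigma')\in S\text{ for some }z\}.$$

**Lemma 5.1.** *If $S$ is compact and has degree at most $d\ge1$, then its lowest pairs lie in the zero sets of finitely many nonzero polynomials of degree at most $2d(2d+1)^q$.*

**Proof.** Let $P_1,\dots,P_l$ describe $S$. We first attach a polynomial $R_J(t,\sigma)$ to each $J\subseteq\{1,\dots,l\}$. Put
$$P_J:=\sum_{j\in J}P_j^2,\qquad g_\nu:=P_J+\nu^{-2}\sum_{i=1}^qz_i^{2d+2}-\eta_\nu,$$
where $\eta_\nu\in(1/\nu,2/\nu)$ will be chosen below.

Modulo the polynomials $\partial g_\nu/\partial z_i$, each $z_i^{2d+1}$ equals a polynomial of total degree at most $2d-1$. In particular, $g_\nu$ reduces to a polynomial of degree at most $2d$. Repeated reduction gives
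$$g_\nu z^\alpha\equiv\sum_{\alpha'}m_{\alpha\alpha'}(t,\sigma)z^{\alpha'},\qquad\deg m_{\alpha\alpha'}\le2d+|\alpha|-|\alpha'|,$$
where $\alpha,\alpha'$ range over $\{0,\dots,2d\}^q$. So $R_\nu:=\det(m_{\alpha\alpha'})$ has degree at most $2d(2d+1)^q$.

The number $\eta_\nu$ enters the matrix only through the term $-\eta_\nu I$. We can therefore choose it so that $R_\nu(0,0)\ne0$. If $g_\nu$ and $\nabla_zg_\nu$ vanish at $(z,t,\sigma)$, then the nonzero vector $(z^{\alpha'})$ lies in the kernel of the matrix, and so $R_\nu(t,\sigma)=0$. Normalize the coefficients of $R_\nu$, and let $R_J\ne0$ be the limit along a subsequence.

Now let $(t,\sigma_0)$ be a lowest pair. We fix $t$ and work in the variables $(z,\sigma)$. Among the points of $S$ at height $\sigma_0$, choose $(z_0,\sigma_0)$ for which $J:=\{j\mid P_j(z_0,t,\sigma_0)=0\}$ is maximal under inclusion. Let $O$ be the open set on which the $P_j$ with $j\notin J$ have the same signs as at this point. Then $O\cap\{P_J=0\}$ lies in the slice of $S$ at $t$.

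The set $Z:=O\cap\{P_J=0,\ \sigma=\sigma_0\}$ is compact. Indeed, a limit point of $Z$ belongs to $S$, and by maximality no further $P_j$ vanishes there.

Take a compact neighborhood $O'\subseteq O$ of $Z$. For large $\nu$ we have $g_\nu(z_0,t,\sigma_0)<0$. Let $(z_\nu,\sigma_\nu)$ minimize $\sigma$ on $O'\cap\{g_\nu\le0\}$. Since $\sigma_\nu\le\sigma_0$ and $P_J\le2/\nu$ at these points, all their cluster points lie in $Z$. Hence $\sigma_\nu\to\sigma_0$, and the points are eventually interior to $O'$.

If $g_\nu(z,t,\sigma_\nu)<0$ for some $z$ near $z_\nu$, we could decrease $\sigma$. So $z_\nu$ is a local minimizer of $g_\nu(\cdot,t,\sigma_\nu)$ with value zero. Thus $R_\nu(t,\sigma_\nu)=0$, and in the limit $R_J(t,\sigma_0)=0$. $\square$

**Theorem 5.2.** *Let $n\ge1$, $m\ge3$ and $d\ge2$. Consider the class of all $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with $0\in F(0)$ whose graphs are closed and have degree at most $d$. Put*
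$$L_0:=d^{\,n+m-2},\qquad L_1:=2d(2d+1)^{n+m-3}.$$

*(i) Let $C$ be a pointed polyhedral cone and $k\in C\cap S_Y$. Every tolerance that is not $O(s^{-1/(L_1-1)})$ as $s\to\infty$ is admissible.*

*(ii) Let $C=\mathbb R^m_+$ and $k=e_1$. No tolerance that is $O(s^{-1/(L_0-1)})$ is admissible.*

**Proof.** (i) Suppose that $I(c,\tau,r)$ holds and that $H$ is not directionally open with some modulus $a<c$. By Theorem 3.2, $\tau(s)\to0$. We must show that $\tau(s)=O(s^{-1/(L_1-1)})$.

Write $C=\{y\mid\langle e_j^*,y\rangle\ge0\text{ for all }j\}$ with finitely many unit functionals $e_j^*$. Choose polytopes $U=\{x\mid\langle b_i^*,x\rangle\le1\text{ for all }i\}$ and $V$ such that
$$\overline B(0,1/c)\subseteq U\subseteq\overline B(0,1/a),\qquad\overline B(0,r/2)\subseteq V\subseteq B(0,r).$$
Then $\|b_i^*\|\le c$. Let $\Pi\subseteq\mathbb R^{n+m+2}$ be the polytope of all $(x,y,t,\sigma)$ with
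$$t,\sigma\in[0,1],\qquad y\in V,\qquad\langle b_i^*,x\rangle\le t,\qquad\langle e_j^*,y+tk\rangle\le\sigma\quad\text{for all }i,j.\tag{5.1}$$
Put $S:=\Pi\cap(\operatorname{Gr}F\times\mathbb R^2)$, and let $\psi(t)$ be the least $\sigma$ that occurs in $S$ for a given $t$. This semialgebraic function is defined on $[0,1]$, because $(0,0,t,t)\in S$.

Theorem 3.2, applied with the radius $r/2$, and (3.3) give
$$\psi(t)\le t/s\quad\text{for all small }t>0\text{ and all }s\text{ with }t\le r\tau(s)/2.\tag{5.2}$$
So $\psi(t)=o(t)$. Moreover, $\psi(t)=0$ implies $-tk\in H(\overline B(0,t/a))$, so $\psi$ does not vanish identically near zero. Its Puiseux expansion at zero therefore begins with a positive multiple of $t^\alpha$ for some $\alpha>1$. Choose $t_0<\min\{1,ar\}$ such that $\psi$ is smooth on $(0,t_0)$, with $0<\psi<1$, $\psi'>0$ and $\psi''>0$ there.

*Claim.* If $0<t<t_0$, then three linearly independent constraints of $\Pi$ are active at every point $P=(x,y,t,\psi(t))\in S$.

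The polygon $\{(t',\sigma')\mid(x,y,t',\sigma')\in\Pi\}$ lies in the epigraph of $\psi$. Since $\psi''>0$, the point $(t,\psi(t))$ is one of its vertices. This gives two active constraints whose $(t,\sigma)$-parts are linearly independent. The claim will follow if we show that $y\in\operatorname{bd}V$.

Suppose that $y\in\operatorname{int}V$. The point $P$ minimizes $\sigma-\psi(t)$ on $S$. We use the finite dimensional fuzzy sum rule [3, Section 3.3]: at a local minimizer of a $C^1$ function on the intersection of two closed sets, the negative gradient is a limit of sums of Fréchet normals to the two sets, taken at points that converge to the minimizer. It gives normals $(\xi_\nu^*,y_\nu^*,\alpha_\nu,-\gamma_\nu)$ to $\Pi$ and $(x_\nu^*,-v_\nu^*)$ to $\operatorname{Gr}F$ with
$$\xi_\nu^*+x_\nu^*\to0,\qquad y_\nu^*-v_\nu^*\to0,\qquad\alpha_\nu\to\psi'(t)>0,\qquad\gamma_\nu\to1.$$

Only the last two groups of constraints in (5.1) can be active near $P$. Hence, for some $\mu_{i\nu},\lambda_{j\nu}\ge0$,
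$$\xi_\nu^*=\sum_i\mu_{i\nu}b_i^*,\qquad y_\nu^*=\sum_j\lambda_{j\nu}e_j^*,\qquad\gamma_\nu=\sum_j\lambda_{j\nu},\qquad\alpha_\nu=\langle y_\nu^*,k\rangle-\sum_i\mu_{i\nu}.$$
So $(y_\nu^*)$ is a bounded sequence in $C^+$, and $\langle y_\nu^*,k\rangle\ge\alpha_\nu+\|\xi_\nu^*\|/c$. For large $\nu$, it follows that $\|x_\nu^*\|<c\langle y_\nu^*,k\rangle$ and that $\langle y_\nu^*,k\rangle$ is bounded away from zero.

After division by $\langle y_\nu^*,k\rangle$, the multipliers stay bounded and their perturbations tend to zero. For large $\nu$ we thus have a solution of (2.3) with $\|x^*\|<c$. This contradiction proves the claim.

By the claim, all these points $P$ lie in finitely many affine subspaces $A$ of dimension $n+m-1$. If $t$ and $\sigma$ are affinely dependent on $A$, then $A$ projects into a line of the $(t,\sigma)$-plane. Otherwise we complete $(t,\sigma)$ to affine coordinates on $A$ and apply Lemma 5.1 to $S\cap A$, with $q=n+m-3$. In this way the graph of $\psi$ over $(0,t_0)$ is covered by the zero sets of finitely many nonzero polynomials $R$ of degree at most $L_1$.

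Since $\psi>0$, we may cancel powers of $\sigma$ and assume that $R(\cdot,0)\not\equiv0$. For small $t$ with $R(t,\psi(t))=0$,
$$t^{L_1}\le\beta|R(t,0)|=\beta|R(t,0)-R(t,\psi(t))|\le\beta\psi(t).$$
Taking $t=r\tau(s)/2$ in (5.2) gives $\tau(s)^{L_1-1}\le\beta/s$ for large $s$, as required.

(ii) In this part, subscripts denote coordinates. Put $t:=-y_1$, $w:=-y_2$, $q:=n+m-2$ and
$$(\xi_1,\dots,\xi_q):=(x_1,\dots,x_n,-y_3,\dots,-y_{m-1},y_m).$$
Define $\operatorname{Gr}F$ by
$$t\ge0,\qquad|w|\le\tfrac12,\qquad(1+w)\xi_1=t^d,\qquad\xi_{j+1}=\xi_j^d\quad(1\le j<q).$$
This closed set has degree at most $d$. It is parametrized by $(t,w)$, with $\xi_j=t^{d^j}(1+w)^{-d^{j-1}}$. On it, $y_m\le0$ forces $y_1=0$. So $H(X)$ contains no negative multiple of $e_1$.

It suffices to prove $I(1,\kappa s^{-1/(L_0-1)},1/2)$ for a small $\kappa\le1/2$. Suppose that (2.3) holds with $\|x^*\|<1$. Put $s:=\|y^*\|$ and $v^*:=y^*-z^*$. Then $v_1^*\ge1/2$, $\|v^*\|\le2s$, and $v_j^*\ge-\|z^*\|$ for all $j$.

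Varying $w$ with all $\xi_j$ fixed gives
$$\frac{t\,v_1^*}{d(1+w)}+v_2^*=0,\qquad\text{so}\qquad t\le3d\|z^*\|\le3d\kappa s^{-1/(L_0-1)}.$$
Increasing $t$ with $w$ fixed gives $\langle x^*,\partial_tx\rangle\le\langle v^*,\partial_ty\rangle$. Since $0\le\partial_t\xi_j\le\beta t$ and $\partial_t\xi_q\le\beta t^{L_0-1}$, this implies
$$\tfrac12\le v_1^*\le\beta t+\beta s\,t^{L_0-1}\le\beta\big(\kappa+\kappa^{L_0-1}\big).$$
Here $\beta$ depends only on $n,m,d$. For small $\kappa$ we have a contradiction. $\square$

For $C=\mathbb R^m_+$ and $k=e_1$, the supremum $\theta^*$ of all $\theta$ for which $s^{-\theta}$ is admissible therefore satisfies
$$\frac1{(2d+1)^{n+m-2}}\le\theta^*\le\frac1{d^{\,n+m-2}-1}.$$
If the degree is unrestricted, a tolerance is admissible exactly when it is not $O(s^{-\theta})$ for any $\theta>0$. For instance, $1/\log(1+s)$ is admissible for semialgebraic objective mappings, although by Theorem 4.1 it is not admissible for general ones.

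### 5.2 Polyhedral objective mappings and the semidefinite cone

Let $Y=\mathbb S^m$ be the space of symmetric matrices with the trace inner product, and let $C=\mathbb S^m_+$. For $m\ge2$ and $k\in C\setminus\{0\}$, put
$$q:=m-\max\{2,\operatorname{rank}k\},\qquad L:=2^q.$$
The next lemma follows the argument of [14], keeping track of the rank of $k$.

**Lemma 5.3.** *Let $\mathcal P\subseteq\mathbb S^m$ be a polyhedral convex cone that contains no $Z\succeq k$. For every $M>0$ there is $\beta$ such that*
$$Z\in\mathcal P,\quad\|Z\|\le M,\quad t,\sigma\in[0,M],\quad Z\succeq tk-\sigma I\qquad\Longrightarrow\qquad t^L\le\beta\sigma.$$

**Proof.** We use induction on $m$. The cone $\mathcal P$ contains no positive definite matrix. By separation, there is $W\succeq0$, $W\ne0$, with $\langle W,\cdot\rangle\le0$ on $\mathcal P$. If $\langle W,k\rangle>0$, then $t\langle W,k\rangle\le\sigma\operatorname{tr}W$, and we are done.

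Otherwise, let $h$ be a unit eigenvector of $W$ with a positive eigenvalue. Then $kh=0$. From $Z+\sigma I\succeq0$ and $\langle W,Z+\sigma I\rangle\le\sigma\operatorname{tr}W$ we get $h^\top(Z+\sigma I)h\le\beta\sigma$. Hence
$$\|Zh\|\le\beta\sqrt\sigma.$$

Let $m=2$. Every positive semidefinite element of $\mathcal P$ annihilates $h$. It is therefore a nonnegative multiple of $k$, and so it is zero. By compactness, the least eigenvalue has a negative maximum on the unit sphere of $\mathcal P$. Thus $\|Z\|\le\beta\sigma$, and so $t\le\beta\sigma$.

Let $m\ge3$ and put $\mathcal P':=\{Z\in\mathcal P\mid Zh=0\}$. Hoffman's error bound [10] gives $\operatorname{dist}(Z,\mathcal P')\le\beta\|Zh\|$ on $\mathcal P$. So some $Z'\in\mathcal P'$ of bounded norm satisfies $Z'\succeq tk-\beta\sqrt\sigma\,I$. The induction hypothesis applies to $\mathcal P'$ and $k$ on $h^\perp$, where the rank of $k$ is unchanged. It gives $t^{L/2}\le\beta\sqrt\sigma$. $\square$

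**Theorem 5.4.** *Let $m\ge3$, and let $k\in\mathbb S^m_+$ be singular and of norm one. Consider the class of all $F:X\rightrightarrows\mathbb S^m$, on any finite dimensional $X$, with $0\in F(0)$ and with polyhedral convex graph. A tolerance is admissible if and only if it is not $O(s^{-1/(L-1)})$ as $s\to\infty$.*

**Proof.** Suppose that $I(c,\tau,r)$ holds and that $H$ is not directionally open with some modulus $a<c$. By Theorem 3.2, $\tau(s)\to0$.

The graph of $F$ generates a polyhedral cone $\Gamma$ and coincides with it near the origin. Choose $c'\in(a,c)$ and a polytope $U$ with $\overline B(0,1/c')\subseteq U\subseteq\overline B(0,1/a)$. Then
$$\mathcal P:=\{-y-tk\mid(x,y)\in\Gamma,\ t\ge0,\ x\in tU\}$$
is a polyhedral convex cone. It contains no $Z\succeq k$. Otherwise $-(t+1)k\in y+C$ for some $(x,y)\in\Gamma$ with $\|x\|\le t/a$, and scaling would give (2.1).

For small $t>0$, Theorem 3.2 provides $(x,y)\in\Gamma$ with $\|x\|\le t/c$, $\|y\|\le r$ and $-y-tk\succeq-E(t)I$. Put $t':=c't/c$. Then $x\in t'U$, so
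$$Z:=-y-t'k\in\mathcal P,\qquad Z\succeq(1-c'/c)\,tk-E(t)I.$$
Lemma 5.3 gives $t^L\le\beta E(t)$. Taking $t=r\tau(s)$ in (3.3), we obtain $\tau(s)=O(s^{-1/(L-1)})$.

For the converse, let $e_1,\dots,e_m$ be orthonormal eigenvectors of $k$, ordered by nonincreasing eigenvalue. Denote the last $q\ge1$ of them by $h_1,\dots,h_q$. These lie in $\ker k$ and are orthogonal to $e_1$ and $e_2$. For $x\in\mathbb R$, let $F(x)$ consist of all matrices $-Z$ with
$$Z=xk+w\,e_2e_2^\top+\sum_{j=1}^q\xi_j\big(e_2h_j^\top+h_je_2^\top\big)+\sum_{j=2}^q\xi_j\,h_{j-1}h_{j-1}^\top,$$
where $\xi_1=x$ and $w,\xi_2,\dots,\xi_q$ are arbitrary. The graph of $F$ is a linear subspace.

If $Z\succeq0$, then $h_q^\top Zh_q=0$ forces successively $\xi_q=\dots=\xi_1=0$. Hence $e_1^\top Ze_1=0$, and $Z\succeq tk$ is impossible for $t>0$. So $-tk\notin H(\mathbb R)$ for all $t>0$.

Let (2.3) hold with the tolerance $\kappa s^{-1/(L-1)}$, where $\kappa\le1$. Put $s:=\|y^*\|$, $\zeta:=\kappa s^{-1/(L-1)}$ and $v^*:=y^*-z^*$. Orthogonality to the graph means that
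$$e_2^\top v^*e_2=0,\qquad\langle v^*,k\rangle+x^*=-2e_2^\top v^*h_1,\qquad h_{j-1}^\top v^*h_{j-1}=-2e_2^\top v^*h_j\quad(2\le j\le q).$$

Set $a_0:=1-|x^*|$ and $a_j:=h_j^\top y^*h_j$ for $j\ge1$. Since $y^*\succeq0$ and $e_2^\top y^*e_2\le\zeta$, the Cauchy–Schwarz inequality gives
$$a_{j-1}\le2\sqrt{\zeta a_j}+3\zeta\quad(1\le j\le q),\qquad a_q\le s.$$
As $\zeta\le s$, downward induction yields $a_j\le9\zeta(s/\zeta)^{2^{j-q}}$. For $j=0$ this reads
$$1-|x^*|\le9\kappa^{1-1/L}.$$
Thus $I(1/2,\kappa s^{-1/(L-1)},r)$ holds for small $\kappa$ and every $r$. Consequently no tolerance that is $O(s^{-1/(L-1)})$ is admissible. $\square$

## 6 Conclusions

The tolerance in the directional openness criterion of [5] can be lowered to any positive constant, but for general data it cannot tend to zero as the multiplier grows. For Aubin problems with vds and limiting coderivatives, it can be deleted exactly under the Ray Condition, which is weaker than interiority of the direction. For the two algebraic classes of Section 5, polynomial decay is possible, with a critical exponent that is exponentially small in $n+m$ and in $q$, respectively.

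Two questions remain open. We have proved that the error in Theorem 3.2 is optimal only for convex tolerances bounded by one, and a smaller error may hold for nonconvex tolerances. The numbers $L_0$ and $L_1$ in Theorem 5.2 have the same order in $d$, but they differ by a factor exponential in $n+m$, and we do not know the exact exponent.
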